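# Weighted K-Means with Ill-Conditioned Serial Dependence: Polynomial Time at Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a fixed number of latent groups from a panel of $n$ units and $T$ periods when the groups are separated only in the Mahalanobis distance of an unknown error covariance matrix. For unrestricted covariances, polynomial-time methods are conjectured to need about $T^2$ units or more. We show that a constant multiple of $T$ suffices under time series structure. The covariance must be within a constant factor of a matrix whose change under a time shift is positive semidefinite and of bounded rank. This covers all nonsingular stationary covariances, unit root and explosive linear processes, bounded heteroskedasticity, and all well-conditioned matrices. The errors are i.i.d. across units, satisfy a moment condition, and have uniformly unbounded support. We give a polynomial-time weighted K-means algorithm that needs no preliminary clustering and whose guarantee does not involve the condition number. For Gaussian errors and groups of comparable size, a refinement attains the oracle misclassification rate $\exp\{-(1+o(1))\Delta^2/8\}$ whenever $n/T$ and the Mahalanobis separation $\Delta$ diverge. The sample size has the right order: if $T>2n$, no estimator improves on random guessing uniformly over stationary Gaussian errors, however large $\Delta$ is.

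**JEL Classification:** C13, C23, C38, C63

**Keywords:** Displacement rank, Grouped fixed effects, Ill-conditioned covariance, K-means clustering, Statistical-computational gap

## 1 Introduction

The grouped fixed-effects estimator of Bonhomme and Manresa (2015) classifies panel units by applying K-means to their time series. Zhang, Kao and Hwang (2025; hereafter ZKH) propose weighting the K-means distance by the inverse of the error covariance matrix $\Sigma$, as in generalized least squares (GLS). Their simulations show large gains under serial dependence. This paper asks whether weighting can recover groups that are invisible without it, and whether this can be done in polynomial time.

The theory in ZKH does not reach this question. It assumes that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, so that the weighted and Euclidean distances are equivalent. It also estimates $\Sigma$ from an unweighted K-means fit, under conditions that already make this fit classify every unit correctly in the limit.

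A simple example shows what is left out. Let the errors be $v_{it}=e_{it}-e_{i,t-1}$ with i.i.d. standard normal $e_{it}$, and let two groups differ by a constant $c$ in every period. Their squared Mahalanobis distance is $\Delta^2=c^2T(T+1)(T+2)/12$. The Euclidean rule, even with known centroids, errs with probability $\Phi(-cT/\sqrt8)$. For $c=T^{-5/4}$ the infeasible weighted rule is asymptotically perfect, while the unweighted rule is no better than a coin toss. A feasible procedure needs the groups to estimate the weight, and needs the weight to see the groups.

For unrestricted $\Sigma$, this circularity is believed to be a computational barrier. Davis, Díaz and Wang (2021) show that two Gaussian groups can be recovered by exhaustive search when $n\gg T\log n$, whereas their polynomial-time method needs $n$ of order $T^2$, up to logarithms. They conjecture that this gap is unavoidable and support the conjecture with lower bounds for restricted classes of algorithms. With $G$ equally sized groups, the algorithm of Anderson et al. (2024) uses $T^{O(\log G)}$ units. Diakonikolas et al. (2025), building on Diakonikolas, Kane and Stewart (2017), prove a corresponding statistical query lower bound.

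Our main result is that this barrier disappears for a large class of time series covariances. The class contains all nonsingular stationary covariances, arbitrary linear processes started at a finite date, their versions with bounded heteroskedasticity, and every covariance matrix admitted by ZKH. Fix $G$, and suppose that the errors satisfy an upper and a lower tail condition. We give an algorithm that needs only $n\ge CT$ units and runs in time polynomial in $n$, with an exponent that does not depend on $G$. It estimates each unit's centroid with bounded mean squared Mahalanobis error, without any condition on the centroids, the mixing rate, or the condition number of $\Sigma$.

Two further results show that the accuracy and the sample size are of the right order. For Gaussian errors and groups of comparable size, two more weighted K-means steps attain the error exponent of the classifier that knows $\Sigma$ and the centroids, provided $n/T\to\infty$ and $\Delta\to\infty$. Conversely, when $T>2n$, classification under unknown stationary errors is impossible in the worst case at any separation.

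The central idea is to compare the forward quasi-differences $y_{i,t+1}-\lambda y_{it}$ with the backward quasi-differences $y_{it}-\bar\lambda y_{i,t+1}$. Stationary errors contribute the same covariance to both, so a discrepancy must come from the groups. At a given $\lambda$ there may be no discrepancy, and the pooled data may even look exactly stationary. We show by a winding number argument that some $\lambda$ in the closed unit disk nevertheless yields a linear filter whose correlation with a discriminating filter is bounded below, uniformly in $T$ and $\Sigma$. Gradient descent on the tails of the filtered residuals then turns it into a discriminating filter.

This paper relates to work on tractable estimators for grouped panels, such as Chetverikov and Manresa (2022), which relies on Euclidean separation. It also relates to work on anisotropic mixtures. Chen and Zhang (2021) attain the oracle exponent when $T=O(\sqrt n)$ and $\Sigma$ has bounded condition number. Huang and Gu (2025) allow $T\gg n$ and group-specific covariances, and their main theorems also assume comparable eigenvalues. The affine-invariant methods of Brubaker and Vempala (2008), Davis et al. (2021) and Anderson et al. (2024) need no such assumption, but their polynomial-time guarantees require more than linearly many units. To our knowledge, ours is the first polynomial-time guarantee at linear sample size that covers arbitrary stationary errors and arbitrary centroids.

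Several ingredients have earlier sources. The determinant criterion is due to Friedman and Rubin (1967), and displacement rank to Kailath, Kung and Morf (1979). Cancelling structured noise by comparing two transformed covariance matrices is known in array processing as covariance differencing (Paulraj and Kailath, 1986; Prasad et al., 1988). One of our candidate filters is that of Capon (1969). The descent step is a form of projection pursuit (Peña and Prieto, 2001), and iterations from a warm start are analyzed in related models by Davis et al. (2021) and Eppert, Mukherjee and Ghoshdastidar (2025).

Section 2 sets out the model, the main theorem and the lower bound. Section 3 gives the refinement with oracle accuracy. Section 4 describes the algorithm, and Section 5 concludes. All proofs are in the Appendix.

## 2 Weighted K-Means without a Well-Conditioned Covariance

As in the theoretical part of ZKH, we consider the grouped panel model without covariates,

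$$
y_i=\alpha^0_{\gamma_0(i)}+v_i\in\mathbb R^T,\qquad i\in\{1,\dots,n\}, \tag{1}
$$

with $T\ge2$. The membership function $\gamma_0:\{1,\dots,n\}\to\{1,\dots,G\}$ and the centroids $\alpha^0_1,\dots,\alpha^0_G$ are nonrandom and unknown, and $G\ge2$ is known. Let $\Sigma=\operatorname{var}(v_i)$ and $\|x\|_w^2=x'\Sigma^{-1}x$, and define

$$
\Delta_{gh}=\|\alpha^0_g-\alpha^0_h\|_w,\qquad \Delta=\min_{g\ne h}\Delta_{gh}.
$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $A\preceq B$ if $B-A$ is positive semidefinite. The misclassification rate $\operatorname{err}(\gamma)$ is the fraction of units with $\gamma(i)\neq\gamma_0(i)$, minimized over relabelings of $\gamma$.

For any partition $\gamma$ of the units into cells, let $\bar y_{\gamma(i)}$ be the mean of the cell containing $i$, and set

$$
\hat\Sigma(\gamma)=\frac1n\sum_{i=1}^n(y_i-\bar y_{\gamma(i)})(y_i-\bar y_{\gamma(i)})'.
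$$

Consider the weighted K-means objective in which the weight is itself a parameter:

$$
\frac1n\sum_{i=1}^n(y_i-\alpha_{\gamma(i)})'\Omega^{-1}(y_i-\alpha_{\gamma(i)})+\log\det\Omega .
$$

Its minimum over $\alpha$ and $\Omega$ is $T+\log\det\hat\Sigma(\gamma)$. We therefore seek a partition with at most $G$ cells that makes $\det\hat\Sigma(\gamma)$ small.

The assumptions involve constants $M\ge1$, $R\ge0$ and $\zeta>0$, and a function $p:(0,\infty)\to(0,1]$.

**Assumption 1** *There is a symmetric matrix $\Gamma$ with $\Gamma\preceq\Sigma\preceq M\Gamma$ whose displacement*

$$
D=\big[\Gamma(s+1,t+1)-\Gamma(s,t)\big]_{1\le s,t\le T-1}
$$

*is positive semidefinite and has rank at most $R$.*

**Assumption 2** *(a) The $v_i$ are i.i.d. with mean zero and nonsingular covariance $\Sigma$. Write $\xi_i=\Sigma^{-1/2}v_i$. (b) For every orthogonal projection $\Pi$ and every $x>M\operatorname{rank}(\Pi)$, we have $P(\|\Pi\xi_i\|^2>x)\le Mx^{-1-\zeta}$. (c) For every unit vector $a$ and every $x>0$, we have $P(|a'\xi_i|\ge x)\ge p(x)$.*

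Assumption 1 holds in the following cases.

- **Stationary errors.** Take $\Gamma=\Sigma$, so that $M=1$ and $R=0$. The spectrum may have zeros, poles or atoms. Over-differencing, long memory and random individual effects are all allowed.
- **Linear processes started at date one.** Let $v_{it}=\sum_{s=1}^t\psi_{t-s}e_{is}$, where $e_{is}$ is white noise with unit variance and the coefficients are arbitrary with $\psi_0\neq0$. With $\Gamma=\Sigma$ we have $D(s,t)=\psi_s\psi_t$, so $R=1$. This includes unit root, fractional and explosive processes.
- **Heteroskedasticity.** In a linear process of either kind, the innovations may be multiplied by arbitrary constants $\sigma_s$ with $1\le\sigma_s^2\le M$. Take $\Gamma$ to be the covariance obtained with $\sigma_s\equiv1$.
- **Well-conditioned covariances.** Under Assumption 1 of ZKH, take $\Gamma$ to be a multiple of $I_T$.

Sums of boundedly many uncorrelated components of these types are also covered, since the matrices $\Gamma$ add.

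Assumption 2-(b) is the regularity condition of Srivastava and Vershynin (2013). Assumption 2-(c), which ZKH do not impose, is our identification condition. It distinguishes the errors from the group effects, which take finitely many values. Both conditions hold for Gaussian errors. They also hold for every linear transformation of i.i.d. innovations that have unbounded support and a finite moment of order above four, such as the centered $\chi^2$ innovations simulated by ZKH. This is verified in Appendix 6.1.

Throughout, constants may depend on $(G,M,R,\zeta,p)$ and on any other quantity explicitly named. They do not otherwise depend on $\Sigma$, and they never depend on $n$, $T$, the centroids or $\gamma_0$. Running time counts exact arithmetic operations, comparisons and square roots. Let $\hat\gamma$ be the output of the algorithm in Section 4, whose only inputs are the data and $G$.

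**Theorem 1** *For $n>T$, the partition $\hat\gamma$ is computed in $G^{O(G^2)}n^{O(1)}$ operations, with absolute implied constants. Let Assumptions 1 and 2 hold. There is a constant $C_0$, and for each $\beta\in(0,1)$ a constant $C_\beta$, such that if $n\ge C_\beta T$, then with probability at least $1-\beta$,*

$$
\frac1n\sum_{i=1}^n\big\|\bar y_{\hat\gamma(i)}-\alpha^0_{\gamma_0(i)}\big\|_w^2\le C_0,\qquad C_0^{-1}\Sigma\preceq\hat\Sigma(\hat\gamma)\preceq C_0\Sigma, \tag{2}
$$

*and $\det\hat\Sigma(\hat\gamma)\le C_0\det\hat\Sigma(\gamma)$ for every partition $\gamma$ with at most $G$ cells. If, in addition, every group has more than $4C_0n/\Delta^2$ members, then on the same event*

$$
\operatorname{err}(\hat\gamma)\le 4C_0/\Delta^2. \tag{3}
$$

The loss in (2) is the one that ZKH show to be $o_p(T)$. Here it is bounded, and no separation is needed. By (3), groups of comparable size are classified consistently when $n/T\to\infty$ and $\Delta\to\infty$, however slowly. In ZKH, $\Delta^2$ is required to grow like $T$.

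**Remark 1** Neither restriction on $D$ can be dropped without admitting the instances that are conjectured to be hard. Those instances have $\Sigma=I_T-(1-\epsilon)uu'$ for a unit vector $u$. Their displacement has rank at most two, but it is indefinite. On the other hand, multiplying $y_{it}$ by $\varrho^t$, with $\varrho^2$ at least the condition number of $\Sigma$, makes the displacement of any $\Sigma$ positive semidefinite without changing $\Delta$. The rank is then unrestricted.

The next result shows that the number of units has to grow linearly in $T$.

**Theorem 2** *Let $G=2$ and $T\ge2n+1$, and let the memberships be independent fair coin tosses, independent of the errors. Fix any estimator $\breve\gamma$, any $\Delta_0<\infty$ and any $\epsilon>0$. Then there are time-invariant centroids and a positive definite Toeplitz matrix $\Sigma$ such that $\Delta\ge\Delta_0$ and, with i.i.d. $N(0,\Sigma)$ errors,*

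$$
E[\operatorname{err}(\breve\gamma)]\ge\frac12-\frac1{2\sqrt n}-\epsilon .
$$

The theory of ZKH allows $T$ to be much larger than $n$. Theorem 2 shows that, in this range, stationarity and Mahalanobis separation alone cannot replace their conditioning assumption. Theorem 1 still applies there to any window of at most $n/C_\beta$ consecutive periods, with $\Delta$ computed on that window.

## 3 Feasible Weighted K-Means with Oracle Accuracy

Theorem 1 recovers the weight matrix up to a constant factor. Two steps of iterated weighted K-means, each on fresh units, remove this factor. Assign every unit independently and uniformly to one of three folds. For each of the three cyclic orderings $(\mathcal I_1,\mathcal I_2,\mathcal I_3)$ of the folds, proceed as follows.

i) Run the algorithm of Section 4 on $\mathcal I_1$. Let $\hat\alpha_g$ and $\hat\Sigma$ be the resulting cell means and within-cell covariance.

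ii) Assign each unit of $\mathcal I_2$ to the nearest $\hat\alpha_g$ in the distance weighted by $\hat\Sigma^{-1}$. Let $\tilde\alpha_g$ and $\tilde\Sigma$ be the resulting cell means and within-cell covariance on $\mathcal I_2$.

iii) Assign each unit of $\mathcal I_3$ to the nearest $\tilde\alpha_g$ in the distance weighted by $\tilde\Sigma^{-1}$.

To align the labels, give each $\tilde\alpha_g$ from the second and third runs the label of the nearest $\tilde\alpha_h$ from the first run, using the weight $\tilde\Sigma^{-1}$ of the first run. Let $\tilde\gamma$ collect the assignments made in step iii), and define it arbitrarily if any step is undefined. Put

$$
\bar F(x)=\sup_{\|a\|=1}P(a'\xi_i\ge x).
$$

**Theorem 3** *Let Assumptions 1 and 2 hold, and let every group have at least $\pi_0n$ members, where $\pi_0>0$. For all $\epsilon,\beta\in(0,1)$ there is a constant $C$, depending also on $(\pi_0,\epsilon,\beta)$, with the following property. If $n\ge CT$ and $\Delta\ge C$, there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\beta$ on which $(1-\epsilon)\Sigma\preceq\tilde\Sigma\preceq(1+\epsilon)\Sigma$ in all three runs, and*

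$$
E[\operatorname{err}(\tilde\gamma)1_{\mathcal E}]\le(G-1)\,\bar F\big((1-\epsilon)\Delta/2\big). \tag{4}
$$

With $\epsilon=0$, the right-hand side of (4) is the usual union bound for the infeasible rule that knows $\Sigma$ and the centroids. For Gaussian errors it gives the sharp exponent.

**Corollary 4** *Let the errors be i.i.d. $N(0,\Sigma)$, where $\Sigma$ is nonsingular and satisfies Assumption 1. Let every group have at least $\pi_0n$ members, with $(G,M,R,\pi_0)$ fixed. If $n/T\to\infty$ and $\Delta\to\infty$, then for every $\epsilon\in(0,1)$,*

$$
P\Big(\operatorname{err}(\tilde\gamma)\le\exp\{-(1-\epsilon)\Delta^2/8\}\Big)\to1 .
$$

*If also $\liminf\Delta^2/\log n>8$, every unit is classified correctly with probability tending to one.*

The exponent $\Delta^2/8$ is that of the minimax risk when $\Sigma$ and the centroids are known (Chen and Zhang, 2021, Theorem 2.1). The threshold $8\log n$ for exact recovery cannot be lowered even when $\Sigma=I_T$ (Ndaoud, 2022). In the example of Section 1, $\Delta^2$ is of order $\sqrt T$. With groups of comparable size and, say, $n\approx T\log T$, all memberships are therefore recovered with probability tending to one.

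## 4 Computation of the Weighted K-Means Estimator

Let $\Omega=Z'Z$ be the Cholesky factorization of a real positive definite $T\times T$ matrix. In the algorithm, $\Omega$ is the current $\hat\Sigma(\gamma)$. Let $E_0$ and $E_1$ consist of the first and the last $T-1$ columns of $I_T$, respectively. For $\lambda\in\mathbb C$, with $*$ denoting the conjugate transpose, define

$$
A_\lambda=Z(E_1-\lambda E_0),\qquad \tilde A_\lambda=Z(E_0-\bar\lambda E_1),
$$

$$
O_\lambda=\tilde A_\lambda(A_\lambda^*A_\lambda)^{-1}A_\lambda^*,\qquad N_\lambda=O_\lambda^*O_\lambda .
$$

The matrix $A_\lambda$ has full column rank for every $\lambda$. In coordinates standardized by $\Omega$, the map $O_\lambda$ projects a filter onto the forward quasi-differences and then replaces them by backward ones. The kernel of $A_\lambda^*$ corresponds to Capon's filter at $\lambda$. Expanding both quadratic forms gives

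$$
(E_1-\lambda E_0)^*\Gamma(E_1-\lambda E_0)-(E_0-\bar\lambda E_1)^*\Gamma(E_0-\bar\lambda E_1)=(1-|\lambda|^2)D. \tag{5}
$$

Consider all eigenprojections of all the matrices $N_\lambda$ with $|\lambda|\le1$. Let $\mathcal C(\Omega)$ be the set of nonzero real and imaginary parts of their columns, scaled to unit length. This set depends only on $\Omega$. The following deterministic result is the main step of the paper.

**Lemma 5** *Let $\Gamma$ be positive definite, with a positive semidefinite displacement of rank at most $R$. Let $S=(Z')^{-1}\Gamma Z^{-1}$ and $0<\tau\le\kappa$. Suppose that $S$ has $j\ge1$ eigenvalues in $(0,\tau^2/(16\kappa)]$ and that all its other eigenvalues lie in $[\tau,\kappa]$. Let $P_U$ be the projection onto the eigenspace $U$ of the $j$ small eigenvalues. Then some $f\in\mathcal C(\Omega)$ satisfies*

$$
\|P_Uf\|\ge\frac{\tau}{4\kappa\sqrt{j+R+1}} .
$$

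The space $U$ consists of filters whose residual variance is far larger than their error variance. These are the filters that reveal unresolved groups. A random unit vector has a projection of order $T^{-1/2}$ on $U$, whereas the bound in Lemma 5 does not depend on $T$. Moreover, $\mathcal C(\Omega)$ can be searched quickly.

**Lemma 6** *For $n>T$, one can compute from $\Omega$, in $n^{O(1)}$ operations, a list $\mathcal L(\Omega)$ of unit vectors such that every element of $\mathcal C(\Omega)$ is, up to sign, within $2n^{-1/2}$ of a listed vector.*

Let $\chi_b(x)=\operatorname{sign}(x)1(|x|\ge b)$. The algorithm starts from the partition $\gamma$ with a single cell and repeats the following steps.

1. Factor $\hat\Sigma(\gamma)=Z'Z$. Compute the standardized residuals $r_i=(Z')^{-1}(y_i-\bar y_{\gamma(i)})$ and the list $\mathcal L(\hat\Sigma(\gamma))$.

2. For each listed vector $f_0$ and each $b\in\{1,\dots,n\}$, compute $f_1,\dots,f_n$, where $f_{k+1}$ is the unit vector in the direction of

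$$
f_k-\frac1{\sqrt n}(I_T-f_kf_k')\,\frac1n\sum_{i=1}^nr_i\,\chi_b(f_k'r_i). \tag{6}
$$

3. For each vector $f$ in step 2, including $f_0$, split every cell of $\gamma$ into at most $G$ parts by exact one-dimensional K-means on the numbers $f'r_i$. This is done by dynamic programming (Fisher, 1958). Then merge the resulting parts into at most $G$ cells in every possible way.

4. Among all partitions obtained in step 3, take one with the smallest value of $\det\hat\Sigma(\cdot)$. If this value is at most $\frac12\det\hat\Sigma(\gamma)$, replace $\gamma$ by that partition and return to step 1. Otherwise stop.

The algorithm also stops after $n$ rounds, or if $\hat\Sigma(\gamma)$ is singular. The final partition is $\hat\gamma$.

The update (6) is gradient descent on the sphere for $n^{-1}\sum_i(|f'r_i|-b)_+$. It moves toward filters whose residuals have short tails. Assumption 2-(c) ensures that such filters are dominated by the group effects.

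## 5 Conclusion

Under Assumptions 1 and 2, the GLS weight for classification can be learned in polynomial time from a number of units proportional to $T$, even when unweighted K-means is uninformative. With Gaussian errors, groups of comparable size and $n/T\to\infty$, not knowing the weight costs nothing in the error exponent.

The result establishes what is possible and is not yet a practical procedure. The constants in our proofs grow very quickly with $G$, the polynomial running time has high degree, and we have not implemented the algorithm. Finding a fast version, and allowing covariates with unknown slopes, remain open.

## 6 Appendix

### 6.1 Verification of Assumption 2 for linear processes

Let $v_i$ be a linear function of i.i.d. innovations $e_1,e_2,\dots$ with mean zero, variance one, unbounded support, and $E|e_1|^{2s}<\infty$ for some $s>2$.

For part (b), let $\Pi$ have rank $k$. Then $\|\Pi\xi_i\|^2$ is the squared norm of a rank $k$ orthogonal projection of the innovation sequence. Proposition 1.3 of Srivastava and Vershynin (2013) gives $E|\|\Pi\xi_i\|^2-k|^s\le Ck^{s/2}$, where $C$ depends only on $s$ and $E|e_1|^{2s}$. The bound extends to infinitely many innovations by approximation and Fatou's lemma. Markov's inequality gives $P(\|\Pi\xi_i\|^2>x)\le2^sCx^{-s/2}$ for $x\ge2k$.

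For part (c), write $a'\xi_i=\sum_jc_je_j$ with $\sum_jc_j^2=1$. By the Berry–Esseen theorem, there is $\delta>0$, depending only on $x$ and the innovation law, such that $\max_j|c_j|\le\delta$ implies $P(|a'\xi_i|\ge x)\ge\Phi(-x)$. Otherwise $|c_j|>\delta$ for some $j$. The sum of the remaining terms is independent of $e_j$ and lies in $[-2,2]$ with probability at least $3/4$. Hence

$$
P(|a'\xi_i|\ge x)\ge\tfrac34P\big(|e_1|\ge(x+2)/\delta\big)>0 .
$$

### 6.2 Proofs of Main Results

We use three published results.

**Lemma 7 (Theorem 1.1 in Srivastava and Vershynin (2013))** *Under Assumptions 2-(a) and (b), for every $\delta\in(0,1)$ there is $C$, depending only on $(M,\zeta,\delta)$, such that $n\ge CT$ implies $E\|n^{-1}\sum_i\xi_i\xi_i'-I_T\|\le\delta$.*

**Lemma 8 (Theorem 8.3.23 in Vershynin (2018), for half-spaces)** *For $n$ i.i.d. vectors in $\mathbb R^T$, the expected supremum over half-spaces of the absolute difference between empirical and true probability is at most $C\sqrt{T/n}$, where $C$ is absolute.*

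**Lemma 9 (Proposition 4.1 in Renegar (1992))** *Given $m$ real polynomials of degree at most $d\ge2$ in $k$ variables, all vectors of signs that they take on $\mathbb R^k$ can be listed in $(md)^{O(k)}$ arithmetic operations and comparisons.*

**Proof of Lemma 5.** We regard $U$ as a complex subspace and write $\|x\|_S^2=x^*Sx$. Let $P_\lambda$ be the orthogonal projection onto the range of $A_\lambda$. For $x\in\mathbb C^T$, define $a$ by $P_\lambda x=A_\lambda a$, so that $O_\lambda x=\tilde A_\lambda a$. Since $Z'SZ=\Gamma$, identity (5) gives

$$
\|P_\lambda x\|_S^2-\|O_\lambda x\|_S^2=(1-|\lambda|^2)\,a^*Da\ge0\qquad\text{for }|\lambda|\le1. \tag{7}
$$

We first choose $\lambda$. Let the columns of $H$ be a real orthonormal basis of $U$, and consider the continuous function $J(\lambda)=\det(H'O_\lambda H)$. If $|\lambda|=1$, then $\tilde A_\lambda=-\bar\lambda A_\lambda$, and therefore

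$$
J(\lambda)=(-\bar\lambda)^j\det(H'P_\lambda H).
$$

The last determinant is real and nonnegative. If $J$ had no zero in the closed unit disk, its restriction to the unit circle would have winding number zero. The display shows that the winding number would be $-j\ne0$. Hence $J(\lambda)=0$ for some $|\lambda|\le1$. Fix this $\lambda$ and drop it from the notation. There is then a unit vector $u\in U$ with $Ou\perp U$.

Let $\Pi$ be the spectral projection of $N$ for its eigenvalues below $\tau/\kappa$. The subspace $\{Aa:Da=0,\ Aa\perp U\}$ has codimension at most $j+R+1$. For $x$ in this subspace, (7) gives

$$
x^*Nx=\|Ox\|^2\ge\kappa^{-1}\|Ox\|_S^2=\kappa^{-1}\|x\|_S^2\ge(\tau/\kappa)\|x\|^2 .
$$

By the Courant–Fischer theorem, $\operatorname{rank}(\Pi)\le j+R+1$.

The range of $I-P$ lies in the kernel of $N$, so $\|u-Pu\|\le\|\Pi u\|$. Using $Ou\perp U$, then (7), and then the triangle inequality, we obtain

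$$
\frac\tau\kappa\big(1-\|\Pi u\|^2\big)\le\|Ou\|^2\le\frac{\|Ou\|_S^2}\tau\le\frac{\|Pu\|_S^2}\tau\le\frac1\tau\Big(\frac{\tau}{4\sqrt\kappa}+\sqrt\kappa\,\|\Pi u\|\Big)^2 .
$$

If $\|\Pi u\|\le\tau/(4\kappa)$, the left side is at least $15\tau/(16\kappa)$ and the right side is at most $\tau/(4\kappa)$, which is impossible. Thus $\|\Pi u\|>\tau/(4\kappa)$.

Finally, write $\Pi$ as a sum of eigenprojections of $N$, and let $w$ range over the real and imaginary parts of all their columns. Since $P_U$ is real,

$$
\sum_w\|P_Uw\|^2=\operatorname{tr}(P_U\Pi)\ge\|\Pi u\|^2,\qquad\sum_w\|w\|^2=\operatorname{rank}(\Pi)\le j+R+1 .
$$

Some nonzero $w$ therefore has $\|P_Uw\|^2/\|w\|^2\ge\tau^2/\{16\kappa^2(j+R+1)\}$. ■

**Proof of Lemma 6.** Let $d(\lambda)=\det(A_\lambda^*A_\lambda)>0$. The entries of $d(\lambda)^2(N_\lambda-\nu I_T)$ are polynomials of degree $O(T)$ in the three real variables $(\operatorname{Re}\lambda,\operatorname{Im}\lambda,\nu)$. The entries of its adjugate are polynomials of degree $O(T^2)$, whose coefficients can be found by interpolation in $T^{O(1)}$ operations. The real and imaginary parts of the columns of the adjugate define $2T$ polynomial maps $w:\mathbb R^3\to\mathbb R^T$.

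If $\nu$ is not an eigenvalue of $N_\lambda$, the adjugate is a nonzero real multiple of $(N_\lambda-\nu I_T)^{-1}$. As $\nu$ tends to an eigenvalue $\nu_0$, the matrix $(\nu_0-\nu)(N_\lambda-\nu I_T)^{-1}$ tends to the corresponding eigenprojection. Hence every element of $\mathcal C(\Omega)$ is, up to sign, a limit of values of $w/\|w\|$ for one of the maps $w$.

For each map $w$, apply Lemma 9 with $k=3$ to the polynomials

$$
w_t\quad\text{and}\quad n^2w_t^2-l^2\|w\|^2,\qquad t\in\{1,\dots,T\},\ l\in\{1,\dots,n\}.
$$

A sign vector with $w\ne0$ determines every coordinate of $w/\|w\|$ to within $1/n$. It thus determines a vector within $\sqrt T/n<n^{-1/2}$ of $w/\|w\|$. Scaling that vector to unit length at most doubles the error. Let $\mathcal L(\Omega)$ collect these unit vectors. The list is finite, so the error bound passes to limits. ■

For the remaining proofs, stack (1) as $Y=X+V$, where the rows of the $n\times T$ matrix $X$ are the vectors $x_i=\alpha^0_{\gamma_0(i)}$. Let $P_\gamma$ be the projection of $\mathbb R^n$ onto the vectors that are constant on the cells of $\gamma$, and let $Q_\gamma=I_n-P_\gamma$. Then $\hat\Sigma(\gamma)=Y'Q_\gamma Y/n$. Put $B(\gamma)=X'Q_\gamma X/n$, which has rank at most $G-1$.

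**Lemma 10** *Let Assumption 2 hold. There is a function $q:(0,\infty)\to(0,1]$, depending only on $G$ and $p$, with the following property. For every finite $\mathcal X\subset(0,\infty)$ and $\beta\in(0,1)$, there is $C$, depending also on $(\mathcal X,\beta)$, such that if $n\ge CT$, then with probability at least $1-\beta$:*

*(E1) $V'V/n\preceq2\Sigma$.*

*(E2) For every $x\in\mathcal X$, every $a\ne0$ and every partition $\gamma$ with at most $G^2$ cells, at least $q(x)n$ entries of $Q_\gamma Ya$ have absolute value at least $x(a'\Sigma a)^{1/2}$.*

**Proof.** Property (E1) follows from Lemma 7 and Markov's inequality. For (E2), normalize $a'\Sigma a=1$. Define

$$
z_0=1,\qquad z_l^+=z_l+\sqrt{2/p(z_l)},\qquad z_{l+1}=z_l^++2x,\qquad q(x)=\min_{0\le l\le G^3}p(z_l)/4 .
$$

By Assumption 2-(c) and Chebyshev's inequality, $P(z_l\le|a'v_i|\le z_l^+)\ge2q(x)$ for $0\le l\le G^3$. The indicator of this event is a signed sum of four half-space indicators. By Lemma 8 and Markov's inequality, with probability at least $1-\beta/2$, each of these events holds for at least $q(x)n$ units, simultaneously for all $a$, $l$ and $x\in\mathcal X$.

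The $i$th entry of $Q_\gamma Ya$ is $a'v_i-c_i$, where $c_i$ depends only on $(\gamma(i),\gamma_0(i))$. So $c_i$ takes at most $G^3$ values. Each value of $|c_i|$ is at distance less than $x$ from at most one of the $G^3+1$ intervals $[z_l,z_l^+]$. Some interval is therefore at distance at least $x$ from all of them. Every unit with $|a'v_i|$ in that interval has $|a'v_i-c_i|\ge x$. ■

The next two lemmas are deterministic consequences of (E1) and (E2). In particular, they apply to partitions that depend on the data. Set

$$
\kappa=1/q(1),\qquad C_1=(112G\kappa)^{G^2},\qquad\eta=1/(4C_1).
$$

**Lemma 11** *Suppose that (E1) holds and that (E2) holds for $x=1$. The following statements hold for partitions with at most $G^2$ cells.*

*(a) $\Sigma\preceq\kappa\hat\Sigma(\gamma)$, and $(7\kappa)^{-1}\{\Sigma+B(\gamma)\}\preceq\hat\Sigma(\gamma)\preceq4\{\Sigma+B(\gamma)\}$.*

*(b) If $\gamma_2$ has at most $k$ cells and $\hat\Sigma(\gamma_1)\preceq\Lambda\hat\Sigma(\gamma_2)$ with $\Lambda\ge1$, then $\det\hat\Sigma(\gamma_1)\le\Lambda^k\det\hat\Sigma(\gamma_2)$.*

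*(c) The cells of any $\gamma$ can be merged into a partition $\bar\gamma$ with at most $G$ cells such that $\det\hat\Sigma(\bar\gamma)\le C_1\det\hat\Sigma(\gamma)$.*

**Proof.** (a) The first claim follows from (E2) with $x=1$. From $Q_\gamma Y=Q_\gamma X+Q_\gamma V$ and (E1), we obtain $\hat\Sigma(\gamma)\preceq2B(\gamma)+4\Sigma$ and $B(\gamma)\preceq2\hat\Sigma(\gamma)+4\Sigma$. The latter gives $\Sigma+B(\gamma)\preceq(2+5\kappa)\hat\Sigma(\gamma)\preceq7\kappa\hat\Sigma(\gamma)$.

(b) The subspace $\{a:P_{\gamma_2}Ya=0\}$ has codimension at most $k$. On it, $a'\hat\Sigma(\gamma_1)a\le\|Ya\|^2/n=a'\hat\Sigma(\gamma_2)a$. Hence at most $k$ eigenvalues of $\hat\Sigma(\gamma_2)^{-1}\hat\Sigma(\gamma_1)$ exceed one, and none exceeds $\Lambda$.

(c) Let $W=\Sigma+B(\gamma)$ and $|x|_W^2=x'W^{-1}x$. Writing $\bar x_{\gamma(i)}$ for the cell means of the $x_i$, we have

$$
\frac1n\sum_i|x_i-\bar x_{\gamma(i)}|_W^2=\operatorname{tr}\{W^{-1}B(\gamma)\}\le G-1 .
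$$

Label each cell by the true centroid nearest to its mean $\bar x$ in this norm, and merge cells with equal labels. The centroid assigned to unit $i$ is within $2|x_i-\bar x_{\gamma(i)}|_W$ of $x_i$. Cell means minimize sums of squares, so $\operatorname{tr}\{W^{-1}B(\bar\gamma)\}\le4(G-1)$. It follows that $\Sigma+B(\bar\gamma)\preceq4GW$. By (a), $\hat\Sigma(\bar\gamma)\preceq112G\kappa\,\hat\Sigma(\gamma)$, and (b) completes the proof. ■

Given $\hat\Sigma(\gamma)=Z'Z$ and a unit vector $f$, let $a=Z^{-1}f$. Then $f'r_i$ is the $i$th entry of $Q_\gamma Ya$, and these entries have mean square one. We call $\vartheta(f)=a'\Sigma a$ the noise share of $f$.

**Lemma 12** *For every $\rho\in(0,1)$ there are $\varepsilon(\rho)>0$, $n(\rho)<\infty$ and a finite set $\mathcal X(\rho)$, depending only on $(\rho,G,p)$, with the following property. Suppose that $n\ge n(\rho)$, that (E1) holds, and that (E2) holds on $\mathcal X(\rho)$. Let $\gamma$ have at most $G$ cells, and let $u$ and $f_0$ be real unit vectors with $\vartheta(u)\le\varepsilon(\rho)$ and $u'f_0\ge\rho$. Then, for some $b\in\{1,\dots,n\}$, one of the iterates $f_0,\dots,f_n$ of (6) has noise share at most $\eta$.*

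**Proof.** Let $L_0=1$, and for $l=0,\dots,G^2$ define

$$
b_l=\lceil2L_l/\rho\rceil,\qquad q_l=q(b_l/\sqrt\eta),\qquad L_{l+1}=L_l+8/q_l .
$$

Put $\omega=\min_lq_l/4$, and set

$$
\varepsilon(\rho)=\omega^2/2,\qquad \mathcal X(\rho)=\{b_l/\sqrt\eta:0\le l\le G^2\},\qquad n(\rho)=\max\{4/\omega^2,\,b_{G^2}\}.
$$

Write $u'r_i=s_i+w_i$, where $s=Q_\gamma XZ^{-1}u$ and $w=Q_\gamma VZ^{-1}u$. By (E1), $n^{-1}\sum_iw_i^2\le\omega^2$. Hence $n^{-1}\sum_is_i^2\le(1+\omega)^2\le4$. The $s_i$ take at most $G^2$ values, so one of the $G^2+1$ intervals $(L_l,L_{l+1})$ contains no $|s_i|$. Fix this $l$ and take $b=b_l$. Then

$$
|s_i|\le L_l+s_i^2/L_{l+1}\qquad\text{for every }i. \tag{8}
$$

Let $f$ be a unit vector with $c=u'f\ge\rho$ and $\vartheta(f)>\eta$, and let $d=n^{-1}\sum_ir_i\chi_b(f'r_i)$. By (E2), at least $q_ln$ units have $|f'r_i|\ge b$. Each of them has $c|f'r_i|\ge2L_l$. Using (8),

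$$
\begin{aligned}
-u'(I_T-ff')d&=\frac1n\sum_i(c\,f'r_i-s_i-w_i)\,\chi_b(f'r_i)\\
&\ge\frac1n\sum_{i:|f'r_i|\ge b}\big(2L_l-|s_i|-|w_i|\big)\\
&\ge q_lL_l-\frac4{L_{l+1}}-\omega\ \ge\ \frac{q_l}2-\omega\ \ge\ \omega .
\end{aligned}
$$

Since $n^{-1}\sum_ir_ir_i'=I_T$, we have $\|d\|\le1$. The vector in (6) therefore has length at most $1+1/(2n)$, and its inner product with $u$ is at least $c+\omega/\sqrt n$. The next iterate $f_+$ satisfies $u'f_+\le1$, and so

$$
u'f_+\ge c+\frac\omega{\sqrt n}-\frac1{2n}\ge c+\frac\omega{2\sqrt n}.
$$

If $f_0,\dots,f_{n-1}$ all had noise share above $\eta$, induction would give $u'f_n\ge\rho+\omega\sqrt n/2>1$. This is impossible. ■

**Proof of Theorem 1.** There are at most $n$ rounds. By Lemma 6, each round examines $n^{O(1)}$ vectors, and at most $G^{G^2}$ mergers for each vector. This gives the running time.

Define $\tau_0=1/(2M)$ and, for $l=0,\dots,G-1$,

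$$
\rho_l=\frac{\tau_l}{8\kappa\sqrt{G+R}},\qquad\tau_{l+1}=\min\Big\{\frac{\tau_l^2}{16\kappa},\ \frac{\varepsilon(\rho_l)}M\Big\}.
$$

These constants do not depend on $\beta$. We work on the event of Lemma 10 with $\mathcal X=\{1\}\cup\bigcup_l\mathcal X(\rho_l)$. By enlarging $C_\beta$, we may assume that $n$ exceeds any given constant.

*Step 1: if $\gamma$ has at most $G$ cells and $\hat\Sigma(\gamma)\not\preceq\Gamma/\tau_G$, then a round started at $\gamma$ halves the determinant.* Let $\hat\Sigma(\gamma)=Z'Z$ and $S=(Z')^{-1}\Gamma Z^{-1}$. The smallest eigenvalue of $S$ is below $\tau_G$. By Lemma 11-(a), the largest is at most $\kappa$.

The subspace on which $a'\alpha^0_g$ does not depend on $g$ has codimension at most $G-1$. On it, $Q_\gamma Xa=0$, so $a'\hat\Sigma(\gamma)a\le2a'\Sigma a\le2Ma'\Gamma a$. Hence $S$ has at most $G-1$ eigenvalues below $\tau_0$. One of the $G$ disjoint intervals $(\tau_{l+1},\tau_l)$ therefore contains no eigenvalue.

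For this $l$, Lemma 5 applies with $\tau=\tau_l$ and $1\le j\le G-1$. Together with Lemma 6, it gives a listed vector $f_0$ with

$$
\|P_Uf_0\|\ge2\rho_l-2n^{-1/2}\ge\rho_l .
$$

Let $u=P_Uf_0/\|P_Uf_0\|$. Then $u'f_0\ge\rho_l$ and $\vartheta(u)\le Mu'Su\le M\tau_{l+1}\le\varepsilon(\rho_l)$. By Lemma 12, step 2 of the algorithm produces a vector $f$ with $\vartheta(f)\le\eta$.

Let $a=Z^{-1}f$, and let $\gamma^+$ be the split of $\gamma$ that step 3 makes along $f$. Splitting each cell by true membership is one admissible split, and it removes $X$ from the residuals. Therefore

$$
a'\hat\Sigma(\gamma^+)a\le\|Va\|^2/n\le2\eta=2\eta\,a'\hat\Sigma(\gamma)a .
$$

Since $\gamma^+$ refines $\gamma$, we also have $\hat\Sigma(\gamma^+)\preceq\hat\Sigma(\gamma)$. Thus all eigenvalues of $\hat\Sigma(\gamma)^{-1}\hat\Sigma(\gamma^+)$ are at most one, and the smallest is at most $2\eta$. This gives $\det\hat\Sigma(\gamma^+)\le2\eta\det\hat\Sigma(\gamma)$. By Lemma 11-(c), one of the mergers in step 3 has determinant at most $2\eta C_1\det\hat\Sigma(\gamma)=\frac12\det\hat\Sigma(\gamma)$.

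*Step 2: the limit of $n$ rounds is not reached.* Let $n_c$ be the size of cell $c$, and let $n_{gc}$ be the number of its members from group $g$. Then

$$
B(\gamma)=\sum_{g<h}w_{gh}(\alpha^0_g-\alpha^0_h)(\alpha^0_g-\alpha^0_h)',\qquad w_{gh}=\sum_c\frac{n_{gc}n_{hc}}{n\,n_c}\in\{0\}\cup[n^{-2},1].
$$

Suppose that two partitions $\gamma_1,\gamma_2$ with at most $G$ cells have the same set of nonzero $w_{gh}$. Then $B(\gamma_1)\preceq n^2B(\gamma_2)$. Lemma 11-(a) and (b) give $\det\hat\Sigma(\gamma_1)\le(28\kappa n^2)^G\det\hat\Sigma(\gamma_2)$.

Every move at least halves the determinant, and there are fewer than $2^{G^2}$ possible sets of nonzero $w_{gh}$. The algorithm therefore visits at most $2^{G^2}\{1+G\log_2(28\kappa n^2)\}$ partitions, which is less than $n$ for large $n$.

*Step 3: the error bounds.* By Lemma 11-(a), no singular matrix is encountered. Steps 1 and 2 then imply

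$$
\Sigma/\kappa\preceq\hat\Sigma(\hat\gamma)\preceq\Gamma/\tau_G\preceq\Sigma/\tau_G .
$$

For any $\gamma$ with at most $G$ cells, it follows that $\hat\Sigma(\hat\gamma)\preceq(\kappa/\tau_G)\hat\Sigma(\gamma)$. Lemma 11-(b) gives the claim about determinants.

Lemma 11-(a) also gives $B(\hat\gamma)\preceq(7\kappa/\tau_G)\Sigma$. Since $P_{\hat\gamma}Y-X=P_{\hat\gamma}V-Q_{\hat\gamma}X$, the loss in (2) equals

$$
\frac1n\operatorname{tr}(\Sigma^{-1}V'P_{\hat\gamma}V)+\operatorname{tr}\{\Sigma^{-1}B(\hat\gamma)\}\le2G+\frac{7\kappa G}{\tau_G}.
$$

This proves (2) for a suitable $C_0$.

Finally, label each cell of $\hat\gamma$ by the true centroid nearest to its mean in $\|\cdot\|_w$. A wrongly labeled unit contributes at least $\Delta^2/4$ to the sum in (2), so there are at most $4C_0n/\Delta^2$ such units. If every group is larger than this, every label is used. The labeling is then a bijection, and (3) follows. ■

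**Proof of Theorem 2.** Let $m=\lfloor(T-1)/2\rfloor\ge n$. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from disjoint closed intervals of positive length in $(0,\pi)$. With independent standard normal coefficients $a_{ij}$, $b_{ij}$ and $d_i$, define the $n\times T$ matrix $W$ by

$$
W_{it}=\sum_{j=1}^m\big(a_{ij}\cos\theta_jt+b_{ij}\sin\theta_jt\big)+1(T\text{ even})\,d_i(-1)^t .
$$

Given $\theta$, the rows of $W$ are i.i.d. Gaussian with a Toeplitz covariance matrix $\Sigma_\theta$. Define $\phi\in\mathbb R^T$ by

$$
\sum_{t=1}^T\phi_tz^{t-1}=(1+z)^{1(T\text{ even})}\prod_{j=1}^m(z^2-2z\cos\theta_j+1).
$$

The $T-1$ sequences in $t$ that appear in $W_{it}$ are orthogonal to $\phi$. They are linearly independent by the Vandermonde determinant, so they span $\phi^\perp$. In particular, $\Sigma_\theta\phi=0$.

We claim that $W$ has a Lebesgue density on $\mathbb R^{n\times T}$. Consider the smooth map $(\theta,a,b,d)\mapsto W$. Its derivatives in $(a,b,d)$ span all matrices that annihilate $\phi$. The vector $(\partial W/\partial\theta_j)\phi$ has entries $a_{ij}\operatorname{Re}k_j+b_{ij}\operatorname{Im}k_j$, where $k_j$ is the derivative of $x\mapsto\sum_t\phi_te^{\sqrt{-1}\,xt}$ at $x=\theta_j$. The roots of the polynomial are simple, so $k_j\ne0$.

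Given $\theta$, these $m\ge n$ vectors have independent nondegenerate Gaussian entries, so they span $\mathbb R^n$ almost surely. The derivative of the map is thus onto almost everywhere. On the open set where it is onto, preimages of null sets are null, by the submersion theorem. This proves the claim.

Code the memberships as $s\in\{-1,1\}^n$, and let

$$
Y=c\,s\mathbf 1_T'+W+\sqrt\delta\,\Xi ,
$$

where $\Xi$ is an independent matrix of i.i.d. standard normal entries. Translation is continuous in $L^1$, and adding independent noise does not increase total variation distance. We can therefore fix $c>0$ so small that, for all $s$ and all $\delta>0$, the law of $Y$ given $s$ is within $\epsilon$ in total variation of its law under $c=0$.

Under $c=0$, the estimate $\breve s$ is independent of $s$. Its expected error is $\frac12-E|s'\breve s|/(2n)\ge\frac12-\frac1{2\sqrt n}$. Under our choice of $c$, the expected error averaged over $\theta$ is thus at least $\frac12-\frac1{2\sqrt n}-\epsilon$.

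Given $\theta$, the data follow model (1) with centroids $\pm c\mathbf 1_T$ and $\Sigma=\Sigma_\theta+\delta I_T$. By the Cauchy–Schwarz inequality,

$$
\Delta^2\ge\frac{4c^2(\phi'\mathbf 1_T)^2}{\delta\|\phi\|^2}.
$$

The ratio $(\phi'\mathbf 1_T)^2/\|\phi\|^2$ is continuous and positive on the compact range of $\theta$. For small enough $\delta$, we thus have $\Delta\ge\Delta_0$ for every $\theta$. Some $\theta$ has expected error at least the average. ■

**Proof of Theorem 3.** Steps ii) and iii), and the conclusions of Theorem 1, are invariant under linear changes of coordinates. We write the proof in coordinates where $\Sigma=I_T$.

We first record a fact about nearest-centroid rules. Suppose that $\Lambda^{-1}I_T\preceq\Omega\preceq\Lambda I_T$ and that $\|\alpha_g-\alpha^0_g\|\le b<\Delta/2$ for all $g$. Let $d=\alpha_h-\alpha_g$ and $a_{gh}=\Omega^{-1}d/\|\Omega^{-1}d\|$. Under the weight $\Omega^{-1}$, a unit $i$ of group $g$ is assigned to $h\ne g$ only if $d'\Omega^{-1}(y_i-\alpha_g)\ge d'\Omega^{-1}d/2$. This implies

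$$
a_{gh}'v_i\ge\frac{\|d\|}{2\Lambda^2}-b\ge\frac{\Delta_{gh}}{2\Lambda^2}-2b. \tag{9}
$$

By Hoeffding's inequality, for large $C$, every fold contains at least $\pi_0n/4$ members of every group with probability at least $1-\beta/2$. Condition on such a split, and consider one run.

*Step i).* With probability at least $1-\beta/12$, the conclusions of Theorem 1 hold on $\mathcal I_1$. For large $\Delta$, after relabeling, cell $g$ then contains at least $\pi_0n/8$ members of group $g$. By (2), $\|\hat\alpha_g-\alpha^0_g\|^2\le8C_0/\pi_0$.

*Step ii).* Condition on such data in $\mathcal I_1$. By (9) with $\Lambda=C_0$, for large $\Delta$, a unit of group $g$ in $\mathcal I_2$ is assigned to $h$ with probability at most $\bar F(\Delta_{gh}/(4C_0^2))$.

Let $m=|\mathcal I_2|$. Let $u_i$ be the true centroid of unit $i$ minus the true centroid of the group to which it is assigned. Then

$$
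E\Big[\frac1m\sum_{i\in\mathcal I_2}\|u_i\|^2\Big]\le G\sup_{x\ge\Delta}x^2\bar F\big(x/(4C_0^2)\big).
$$

By Assumption 2-(b) with a projection of rank one, the right side is at most a constant times $\Delta^{-2\zeta}$ for large $\Delta$.

Fix $\delta\in(0,\pi_0/8)$. For large $C$, with probability at least $1-\beta/12$,

$$
\frac1m\sum_{i\in\mathcal I_2}\|u_i\|^2\le\delta^2,\qquad\Big\|\frac1m\sum_{i\in\mathcal I_2}v_iv_i'-I_T\Big\|\le\delta,\qquad\max_g\Big\|\sum_{i\in\mathcal I_2:\gamma_0(i)=g}v_i\Big\|\le\delta m .
$$

All three bounds follow from Markov's inequality. The second uses Lemma 7, and the third uses the fact that each sum has expected squared norm at most $mT$.

On this event, since $\Delta\ge1$, at most $\delta^2m$ units are misassigned. Each cell therefore has size $m_g\ge\pi_0m/8$. The sum of $y_i-\alpha^0_g=v_i+u_i$ over cell $g$ has three parts:

- the sum of the $v_i$ over group $g$, which has norm at most $\delta m$;
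- a signed sum of at most $\delta^2m$ of the $v_i$, which has norm at most $\sqrt{\delta^2m}\sqrt{2m}$;
- the sum of the $u_i$ over the cell, which has norm at most $\delta m$.

Hence $\|\tilde\alpha_g-\alpha^0_g\|\le32\delta/\pi_0$. Moreover,

$$
\tilde\Sigma=\frac1m\sum_{i\in\mathcal I_2}(v_i+u_i)(v_i+u_i)'-\sum_g\frac{m_g}m(\tilde\alpha_g-\alpha^0_g)(\tilde\alpha_g-\alpha^0_g)',
$$

so $\|\tilde\Sigma-I_T\|\le5\delta+(32\delta/\pi_0)^2$.

*Step iii).* Choose $\delta$ so small that the last bound is at most $\epsilon$, and that the right side of (9), applied to $(\tilde\alpha,\tilde\Sigma)$, is at least $(1-\epsilon)\Delta/2$. The fold $\mathcal I_3$ is independent of the other two. Conditionally on any data in those folds that satisfy the events above, each unit of $\mathcal I_3$ is therefore misassigned with probability at most $(G-1)\bar F((1-\epsilon)\Delta/2)$.

Let $\mathcal E$ be the event that the split is as described and that the events of steps i) and ii) hold in all three runs. Then $P(\mathcal E)\ge1-\beta/2-6\beta/12=1-\beta$. On $\mathcal E$ the labels are aligned correctly, because each $\tilde\alpha_g$ is within $32\delta/\pi_0$ of its target and $\Delta$ is large. For each unit, bound $1_{\mathcal E}$ by the indicator of the events for the split and for the run that classifies this unit. Summing over units gives (4). ■

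**Proof of Corollary 4.** Gaussian errors satisfy Assumption 2 with absolute constants, and $\bar F(x)\le e^{-x^2/2}$ for $x\ge0$. Apply Theorem 3 with $\epsilon/4$ in place of $\epsilon$. Since $(1-\epsilon/4)^2\ge1-\epsilon/2$, Markov's inequality gives, for all large $n$,

$$
P\big(\operatorname{err}(\tilde\gamma)>e^{-(1-\epsilon)\Delta^2/8}\big)\le\beta+(G-1)e^{-\epsilon\Delta^2/16}.
$$

As $\beta$ is arbitrary, the first claim follows. For the second, choose $\epsilon$ so that $(1-\epsilon)\Delta^2/8>\log n$ for all large $n$. An error rate below $1/n$ is zero. ■

## References

[1] Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K., & Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

[2] Bonhomme, S., & Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. Econometrica, 83(3), 1147–1184.

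[3] Brubaker, S. C., & Vempala, S. S. (2008). Isotropic PCA and affine-invariant clustering. arXiv:0804.3575.

[4] Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. Proceedings of the IEEE, 57(8), 1408–1418.

[5] Chen, X., & Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

[6] Chetverikov, D., & Manresa, E. (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

[7] Davis, D., Díaz, M., & Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[8] Diakonikolas, I., Kane, D. M., Karmalkar, S., Lee, J. C. H., & Pittas, T. (2025). On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251.

[9] Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proceedings of the 58th IEEE Symposium on Foundations of Computer Science, 73–84.

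[10] Eppert, M., Mukherjee, S., & Ghoshdastidar, D. (2025). Recovering imbalanced clusters via gradient-based projection pursuit. arXiv:2502.02668.

[11] Fisher, W. D. (1958). On grouping for maximum homogeneity. Journal of the American Statistical Association, 53(284), 789–798.

[12] Friedman, H. P., & Rubin, J. (1967). On some invariant criteria for grouping data. Journal of the American Statistical Association, 62(320), 1159–1178.

[13] Huang, C., & Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. arXiv:2502.02580.

[14] Kailath, T., Kung, S.-Y., & Morf, M. (1979). Displacement ranks of matrices and linear equations. Journal of Mathematical Analysis and Applications, 68(2), 395–407.

[15] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. The Annals of Statistics, 50(4), 2096–2126.

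[16] Paulraj, A., & Kailath, T. (1986). Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields. IEEE Transactions on Acoustics, Speech, and Signal Processing, 34(1), 13–20.

[17] Peña, D., & Prieto, F. J. (2001). Cluster identification using projections. Journal of the American Statistical Association, 96(456), 1433–1445.

[18] Prasad, S., Williams, R. T., Mahalanabis, A. K., & Sibul, L. H. (1988). A transform-based covariance differencing approach for some classes of parameter estimation problems. IEEE Transactions on Acoustics, Speech, and Signal Processing, 36(5), 631–641.

[19] Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. Journal of Symbolic Computation, 13(3), 255–299.

[20] Srivastava, N., & Vershynin, R. (2013). Covariance estimation for distributions with 2+ε moments. The Annals of Probability, 41(5), 3081–3111.

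[21] Vershynin, R. (2018). High-Dimensional Probability: An Introduction with Applications in Data Science. Cambridge University Press.

[22] Zhang, Z., Kao, C., & Hwang, J. (2025). High-dimensional weighted K-means with serial dependence. University of Connecticut, Department of Economics Working Paper 2025-09.
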